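\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand\R{\mathbb{R}}
\newcommand\C{\mathbb{C}}
\newcommand\HH{\mathcal{H}}
\newcommand\eps{\epsilon}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newenvironment{proof}{\noindent{\bf Proof. }}{\hfill$\square$\medskip}
\title{The optimal rate of first-order methods on nearly quadratic functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
On a quadratic function, the speed of conjugate gradient (CG) depends on the whole spectrum of the Hessian. On other functions, the guarantees of accelerated gradient and geometric descent involve only its two endpoints. Karimi and Vavasis asked whether better performance can be proved for ``nearly quadratic'' functions.

We determine the optimal linear rate for such functions exactly. Suppose that $\nabla f(x)$ differs from $A(x-x^*)$ by at most $\delta\|x-x^*\|$, and that the eigenvectors of $A$ are unknown. In high dimension, the best convergence factor per gradient evaluation of any deterministic method is $e^{-G(0)}$, where $G$ is the Green's function of the $\delta$-pseudospectrum of $A$. The formula holds for every spectrum, every $\delta<\lambda_{\min}(A)$, and every ellipsoidal error bound. It is attained by a new fixed-step method that needs neither convexity nor a Hessian.

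As an application, we combine this method with the Karimi--Vavasis potential. For every $A\succ0$ and $\delta>0$, the hybrid minimizes all functions with $A\preceq\nabla^2f\preceq A+\delta I$ as fast, up to logarithmic factors, as any deterministic method can minimize the quadratics among them.
\end{abstract}

\section{First-order methods for nearly quadratic functions}

Two theories describe first-order minimization of a strongly convex function. The first concerns quadratics. If the Hessian has its eigenvalues in a finite union of intervals $E\subset(0,\infty)$, then the conjugate gradient (CG) method of Hestenes and Stiefel \cite{HS} has worst-case asymptotic convergence factor $e^{-G_E(0)}$, where $G_E$ is the Green's function of $E$ \cite{DTT}. Gaps in $E$ can make this factor far smaller than the condition number suggests.

The second theory concerns all functions with $\ell I\preceq\nabla^2f\preceq LI$. Accelerated gradient \cite{Nes} and geometric descent \cite{BLS} need $O(\sqrt{L/\ell}\log(1/\eps))$ iterations. The best possible factor for the distance to the minimizer is $1-\sqrt{\ell/L}$ \cite{VFL,DT}.

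Karimi and Vavasis \cite{KV} found one computable potential that governs all three algorithms. They used it to build a hybrid that equals CG on quadratics and is accelerated in general; see also \cite{KV2}. Their guarantee makes no use of gaps in the spectrum unless $f$ is exactly quadratic, and they asked for a result explaining the faster convergence of their hybrid on nearly quadratic functions. We study the underlying complexity question: how fast can any method be on such functions?

Let $A,D$ be symmetric matrices with $0\prec D\prec A$, and write $\|x\|_D=\|D^{1/2}x\|$. We call a differentiable function $f:\R^n\to\R$ {\em $(A,D)$-nearly quadratic} if there is a point $x^*$ such that, for all $x$,
\begin{equation}
\|\nabla f(x)-A(x-x^*)\|_{D^{-1}}\le\|x-x^*\|_D.
\label{eq:nq}
\end{equation}
Then $\nabla f(x)^T(x-x^*)\ge\|x-x^*\|_{A-D}^2$, so $x^*$ is the unique minimizer. Every function with $A-D\preceq\nabla^2f\preceq A+D$ satisfies \eqref{eq:nq}, and so do many nonconvex functions. The choices $D=\delta I$ and $D=\eta A$ describe absolute and relative deviations from a quadratic.

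The answer involves the {\em pseudospectrum}
\begin{equation}
\Lambda(A,D)=\{z\in\C:\ \|(zI-A)v\|_{D^{-1}}\le\|v\|_D\mbox{ for some nonzero }v\in\C^n\}.
\label{eq:ps}
\end{equation}
If $A$ and $D$ commute, with paired eigenvalues $\lambda_i$ and $d_i$, this set is the union of the disks with diameters $[\lambda_i-d_i,\lambda_i+d_i]$. Let $\rho=e^{-G_{\Lambda(A,D)}(0)}$. Our results are as follows.
\begin{enumerate}
\item A fixed-step method, which we call {\em pseudospectral descent} (PD), has error $O(k\rho^k)$ after $k$ gradient evaluations (Section~\ref{sec:pd}).
\item In high dimension, no deterministic method can guarantee relative error below $\rho^k/2$ (Section~\ref{sec:lower}). Thus the rate for nearly quadratic functions is obtained from the rate of CG by replacing intervals with disks.
\item For the convex class $A\preceq\nabla^2f\preceq A+\delta I$, with $\delta$ of any size, a hybrid matches the complexity of the quadratics in the class up to logarithmic factors (Sections~\ref{sec:cg}--\ref{sec:hybrid}). These factors do not depend on the number of eigenvalue clusters.
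\item A single method with no parameters attains the factor $\rho$ asymptotically for every pair $(A,D)$ (Section~\ref{sec:free}).
\end{enumerate}

Earlier results that exploit the spectrum of a nonquadratic function use additional structure. Liu et al.\ \cite{Liu} assume a Lipschitz Hessian, and the nonquadratic result of Goujaud et al.\ \cite{Gou} is local. Kelner et al.\ \cite{Kel} treat sums of functions on orthogonal subspaces and pay a logarithmic factor for each summand. As for the classical methods, nonlinear CG can fail to beat steepest descent \cite{DFST}. Its plane-search form can fail to accelerate even when $f$ is quadratic near $x^*$ \cite{KDG}.

Two other lines of work are closer in technique. In numerical linear algebra, pseudospectra bound the effect of one fixed linear perturbation on a Krylov method \cite{TE}. Greenbaum's theory \cite{Gre}, recently simplified by Chen \cite{Chen}, allows a different error on every step, but its intervals widen with the iteration count. In control theory, conditions like \eqref{eq:nq} are treated by small-gain arguments \cite{LRP}. When $A$ and $D$ are multiples of $I$, gradient descent is optimal among time-invariant methods \cite{LS}, and it is optimal among all first-order methods for a closely related class \cite{GIGM}. This is the case of a single disk. Our upper bound is also a small-gain argument. Its new ingredient is a time-varying method built from extremal functions in the Hardy space of a multiply connected domain, of the kind studied by Widom \cite{Wid}. Section~\ref{sec:cases} shows that the time variation is necessary.

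\section{Notation}

Let $B(c,r)$ be the closed disk in $\C$ with center $c$ and radius $r$. Let $K$ be a compact subset of the open right half-plane that contains a segment. Let $\Omega$ be the component of $(\C\cup\{\infty\})\setminus K$ that contains $\infty$; it also contains $0$.

The {\em Green's function} $G_K$ is the least nonnegative superharmonic function on $\Omega\setminus\{\infty\}$ with $G_K(z)\ge\log|z|-O(1)$ at infinity. It is harmonic there, and we extend it by zero outside $\Omega$. Put
$$\gamma(K)=G_K(0),\qquad \rho(K)=e^{-\gamma(K)}.$$
We use the following standard facts \cite{Ran}.
\begin{itemize}
\item Enlarging $K$ decreases $G_K$. Scaling $K$ about $0$ preserves $\gamma(K)$.
\item (Bernstein--Walsh.) If $P$ is a polynomial of degree at most $k$ with $P(0)=1$, then $\max_K|P|\ge\rho(K)^k$.
\item If $K$ is a finite union of segments and disks, then $G_K$ is continuous and subharmonic on $\C$. It equals a constant plus $\int\log|z-\zeta|\,d\mu(\zeta)$ for a probability measure $\mu$ on $K$.
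\item Outside $B(c,r)$, the Green's function of that disk is $\log(|z-c|/r)$. For $J=[c-r,c+r]$ we have $G_J(z)=\log|t|$, where $(z-c)/r=(t+1/t)/2$ and $|t|\ge1$. In particular,
\begin{equation}
G_J(z)\ge\log(|z-c|/r)\mbox{ for all }z,\qquad G_J\le1\mbox{ on }B(c,r).
\label{eq:seg}
\end{equation}
\end{itemize}

The set $\Lambda(A,D)$ is compact and symmetric about the real axis, and the eigenvalues of $A$ are interior points. It lies in the open right half-plane, because a unit vector $v$ as in \eqref{eq:ps} satisfies $|z-v^*Av|\le v^*Dv<v^*Av$. By definition,
\begin{equation}
R(z):=D^{1/2}(zI-A)^{-1}D^{1/2}\quad\mbox{satisfies}\quad\|R(z)\|\le1\quad\mbox{for }z\notin\Lambda(A,D).
\label{eq:res}
\end{equation}

\section{Preliminary lemmas}
\label{sec:prelim}

In this section and the next, $K\supset\Lambda(A,D)$ is a compact subset of the open right half-plane, symmetric about the real axis.

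Exhaust $\Omega$ by an increasing sequence of smoothly bounded domains containing $0$ and $\infty$, and let $\omega_\nu$ be their harmonic measures at $0$. The Hardy space of $\Omega$ consists of the functions $u$, analytic on $\Omega$ including $\infty$, for which
\begin{equation}
\|u\|_\HH^2=\lim_{\nu\to\infty}\int|u|^2\,d\omega_\nu
\label{eq:norm}
\end{equation}
is finite. It is a Hilbert space in which norm convergence implies locally uniform convergence, and $\|u\|_\HH^2$ is the value at $0$ of the least harmonic majorant of $|u|^2$ \cite{Rud}. Let $\HH$ be the real Hilbert space of those $u$ with $u(\bar z)=\overline{u(z)}$. For vector-valued functions we add the squared norms of the components.

Two properties follow directly from \eqref{eq:norm}. First, $\langle u,1\rangle=u(0)$. Second, if $F_1,F_2$ are analytic on $\Omega$ and $\|F_1(z)\|\le c\|F_2(z)\|$ for all $z\in\Omega$ near $K$, then $\|F_1\|_\HH\le c\|F_2\|_\HH$.

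The symbol $O(z^{-j})$ refers to $z\to\infty$. For $j\ge0$, define
\begin{align*}
\HH_j&=\{u\in\HH:\ u(0)=0,\ u=O(z^{-j})\},\\
u_j&=\mathop{\rm argmin}\{\|u\|_\HH:\ u\in\HH,\ u(0)=1,\ u=O(z^{-j})\},\\
\psi_j&=u_j-u_{j+1},\qquad w_j=\|\psi_j\|_\HH^2.
\end{align*}
The set defining $u_j$ is closed and affine. It contains $(1-z/\lambda)^{-j}$ for any eigenvalue $\lambda$ of $A$, so $u_j$ exists and is unique. Since $\langle u,1\rangle=u(0)$, we have $u_0=1$.

\begin{lemma}
\label{lem:basis}
For all $j,k\ge0$:

(a) $\psi_j\in\HH_j$ and $\psi_j\perp\HH_{j+1}$. In particular, the $\psi_j$ are mutually orthogonal.

(b) $w_j>0$, and $\psi_j$ vanishes at $\infty$ to order exactly $j$.

(c) $w_0+\cdots+w_k\ge\rho(K)^{-2k-2}-1$.
\end{lemma}

\begin{proof}
Minimality gives $u_j\perp\HH_j$. Hence both $u_j$ and $u_{j+1}$ are orthogonal to $\HH_{j+1}$. Their difference lies in $\HH_j$, which proves (a). It also follows that
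\begin{equation}
\|u_{j+1}\|_\HH^2=\|u_j\|_\HH^2+w_j.
\label{eq:pyth}
\end{equation}

For (b), choose $t>0$ and $c<1$ such that $|1-tz|\le c$ near $K$. This is possible because $K$ is compact and lies in the open right half-plane. The function $(1-tz)u_{j+1}$ is feasible in the problem defining $u_j$, so $\|u_j\|_\HH\le c\|u_{j+1}\|_\HH$. Thus $w_j>0$, and (a) implies $\psi_j\notin\HH_{j+1}$.

For (c), let $v$ be the least harmonic majorant of $|u_{k+1}|^2$. The function $\log v-\log|u_{k+1}|^2$ is nonnegative and superharmonic, and it is at least $(2k+2)\log|z|-O(1)$ at infinity. It therefore dominates $(2k+2)G_K$. Evaluating at $0$ gives $\|u_{k+1}\|_\HH^2=v(0)\ge\rho(K)^{-2k-2}$. Now sum \eqref{eq:pyth}.
\end{proof}

\begin{lemma}
\label{lem:bessel}
Let $c_0,\ldots,c_k\in\R^n$. If $F\in(\HH_0)^n$ and $F=\sum_{j\le k}c_j\psi_j+O(z^{-k-1})$, then
$$\sum_{j\le k}w_j\|c_j\|^2=\Big\|\sum_{j\le k}c_j\psi_j\Big\|_\HH^2\le\|F\|_\HH^2.$$
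\end{lemma}

\begin{proof}
Each component of the remainder lies in $\HH_{k+1}$, so it is orthogonal to $\psi_0,\ldots,\psi_k$ by Lemma~\ref{lem:basis}(a).
\end{proof}

\section{Pseudospectral descent}
\label{sec:pd}

By Lemma~\ref{lem:basis}(b), every real formal power series in $1/z$ has a unique formal expansion in $\psi_0,\psi_1,\ldots$. We need two such expansions:
\begin{equation}
1=\sum_{j\ge0}\psi_j,\qquad\quad \frac{\psi_j}{z}=-\sum_{k>j}h_{kj}\psi_k.
\label{eq:formal}
\end{equation}
The first holds because $\sum_{j\le k}\psi_j=1-u_{k+1}$. The second defines real numbers $h_{kj}$ through a triangular linear system. These numbers are the step lengths of the method.
\begin{align*}
&\mbox{\bf Pseudospectral Descent (PD)}\\
&x_0:=\mbox{arbitrary}\\
&\mbox{for }k:=1,2,\ldots\\
&\qquad g_{k-1}:=\nabla f(x_{k-1})\\
&\qquad x_k:=x_0-\textstyle\sum_{j<k}h_{kj}\,g_j\\
&\qquad \bar x_k:=\textstyle\big(\sum_{j\le k}w_jx_j\big)\big/\big(\sum_{j\le k}w_j\big)\\
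&\mbox{end}
\end{align*}
The coefficients depend only on $K$. Once they are known, iteration $k$ takes one gradient evaluation and $O(kn)$ arithmetic operations.

If $\Omega$ is simply connected, let $\Phi$ map it conformally onto the unit disk with $\Phi(\infty)=0$. Then $(\Phi/\Phi(0))^j$ attains the lower bound in the proof of Lemma~\ref{lem:basis}(c), so it equals $u_j$. In this case $h_{kj}$ depends only on $k-j$, and we recover a classical stationary iteration \cite{NV}. A disk gives gradient descent, and an ellipse gives the heavy-ball method.

\begin{theorem}
\label{thm:upper}
If $f$ is $(A,D)$-nearly quadratic and $K\supset\Lambda(A,D)$, then for every $k\ge1$,
$$\|\bar x_k-x^*\|_D\le\frac{k+1}{\sqrt{\rho(K)^{-2k-2}-1}}\;\|A(x_0-x^*)\|_{D^{-1}}.$$
The same bound holds if the $g_j$ are arbitrary vectors with $\|g_j-A(x_j-x^*)\|_{D^{-1}}\le\|x_j-x^*\|_D$.
\end{theorem}

\begin{proof}
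Put $e_j=x_j-x^*$ and $r_j=g_j-Ae_j$, so that $\|r_j\|_{D^{-1}}\le\|e_j\|_D$. Define
$$S_k=\Big(\sum_{j\le k}w_j\|e_j\|_D^2\Big)^{1/2},\qquad S_{-1}=0.$$
We show that $S_k$ grows at most linearly, although the weights grow geometrically.

Consider the formal series $X=\sum_je_j\psi_j$ and $Y=\sum_jr_j\psi_j$. Multiply $e_k=e_0-\sum_{j<k}h_{kj}g_j$ by $\psi_k$ and sum over $k$. By \eqref{eq:formal}, the result is $X=e_0+(AX+Y)/z$, that is,
\begin{equation}
X=z(zI-A)^{-1}e_0+(zI-A)^{-1}Y.
\label{eq:X}
\end{equation}
Let $Y_k=\sum_{j<k}r_j\psi_j$. We have $Y-Y_k=O(z^{-k})$ and $(zI-A)^{-1}=O(z^{-1})$. Hence \eqref{eq:X} implies
\begin{equation}
F_0+RD^{-1/2}Y_k=\sum_{j\le k}D^{1/2}e_j\psi_j+O(z^{-k-1}),
\label{eq:trunc}
\end{equation}
where
$$F_0=D^{1/2}z(zI-A)^{-1}e_0=D^{1/2}e_0+RD^{-1/2}Ae_0.$$

Both terms on the left of \eqref{eq:trunc} are analytic on $\Omega$ and vanish at $0$. By \eqref{eq:res}, they belong to $(\HH_0)^n$. Since $F_0$ is orthogonal to constants,
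$$\|F_0\|_\HH\le\|F_0-D^{1/2}e_0\|_\HH\le\|Ae_0\|_{D^{-1}}.$$
For the other term, \eqref{eq:res} and orthogonality give
$$\|RD^{-1/2}Y_k\|_\HH^2\le\|D^{-1/2}Y_k\|_\HH^2=\sum_{j<k}w_j\|r_j\|_{D^{-1}}^2\le S_{k-1}^2.$$
Applying Lemma~\ref{lem:bessel} to \eqref{eq:trunc}, we obtain
$$S_k\le\|Ae_0\|_{D^{-1}}+S_{k-1}\qquad(k\ge0).$$
Therefore $S_k\le(k+1)\|Ae_0\|_{D^{-1}}$. Convexity of the squared norm gives $\|\bar x_k-x^*\|_D^2\le S_k^2/\sum_{j\le k}w_j$, and Lemma~\ref{lem:basis}(c) completes the proof.
\end{proof}

If \eqref{eq:nq} holds with a factor $\theta<1$ on its right side, the same proof replaces $k+1$ by $1/(1-\theta)$.

\section{Optimality of pseudospectral descent}
\label{sec:lower}

A {\em replica} of $(A,D)$ is a pair $(Q^T(I_p\otimes A)Q,\ Q^T(I_p\otimes D)Q)$ with $Q$ orthogonal. All replicas have the same pseudospectrum, so PD treats them alike. In the next theorem the method may know $A$ and $D$, but not $Q$. It may query arbitrary points, and each query returns a function value and a gradient.

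\begin{theorem}
\label{thm:lower}
Let $\rho=\rho(\Lambda(A,D))$ and $k\ge1$. There is a $p$ with the following property. For every deterministic method on $\R^{pn}$ that makes $k$ queries, and every $x_0$, there is a $C^\infty$ function, nearly quadratic for a replica of $(A,D)$, such that $\|x_0-x^*\|=1$ and the output $x$ satisfies $\|x-x^*\|\ge\rho^k/2$.
\end{theorem}

The proof uses a resisting oracle in the manner of Nemirovsky \cite{Nem}. The last step interpolates gradients by local modifications, an idea also used in \cite{GIGM}.

\medskip
\begin{proof}
We first construct a hard linear vector field. Write $\Lambda=\Lambda(A,D)$, and let $\mathcal P$ be the set of real polynomials of degree at most $k$ with $P(0)=1$. By Sion's minimax theorem and the Bernstein--Walsh inequality,
$$\max_\mu\inf_{P\in\mathcal P}\int|P|^2d\mu=\inf_{P\in\mathcal P}\max_\Lambda|P|^2\ge\rho^{2k},$$
where $\mu$ ranges over probability measures on $\Lambda$. Only finitely many moments of $\mu$ matter, so by Carath\'eodory's theorem some maximizer has finite support. Average it with the uniform measure on $k+1$ distinct points of $\Lambda$. We obtain points $z_i\in\Lambda$ and probabilities $\pi_i$ such that $\sum_i\pi_i|P(z_i)|^2$ is a positive definite form on polynomials of degree at most $k$, and is at least $\rho^{2k}/2$ on $\mathcal P$.

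For each $z_i$, choose a unit vector $v_i$ as in \eqref{eq:ps}. For $0<s\le1$, put
$$M_i=A+s\,(z_iI-A)v_iv_i^*D/\|v_i\|_D^2.$$
Identify $\C^n$ with $\R^{2n}$. Let $M$ be the direct sum of the $M_i$ and of $2k+1$ further copies of $A$. Let $\mathcal W$ be the subspace on which these further copies act, and let $pn$ be the total real dimension. With $\hat A=I_p\otimes A$ and $\hat D=I_p\otimes D$, the Cauchy--Schwarz inequality gives
\begin{equation}
\|(M-\hat A)e\|_{\hat D^{-1}}\le s\|e\|_{\hat D}\quad\mbox{for all }e.
\label{eq:M}
\end{equation}

Let $\xi$ be the unit vector with blocks $\sqrt{\pi_i}\,v_i$ and no component in $\mathcal W$. When $s=1$, we have $M_iv_i=z_iv_i$, so $\|P(M)\xi\|^2=\sum_i\pi_i|P(z_i)|^2$. The minimum over $\mathcal P$ of a positive definite form depends continuously on the form. Hence we can fix $s<1$ such that $\|P(M)\xi\|\ge\rho^k/2$ for all $P\in\mathcal P$. Define
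$$\mathcal K_j=\mathop{\rm span}\{M\xi,\ldots,M^j\xi\}\oplus\mathcal W.$$
The field $y\mapsto M(y-\xi)$ maps $\mathcal K_j$ into $\mathcal K_{j+1}$, and
\begin{equation}
\mathop{\rm dist}(\xi,\mathcal K_k)\ge\rho^k/2.
\label{eq:dist}
\end{equation}

Next we describe the oracle. Translate so that $x_0=0$. After $j$ queries, the oracle has defined a linear isometry $Q$ on a subspace $T$ containing all queries and returned gradients, with $\dim T\le2j$ and $QT\subset\mathcal K_j$. Initially $T=\{0\}$.

Given a new query $x$, extend $Q$ by sending the component of $x$ orthogonal to $T$ into $\mathcal W\cap(QT)^\perp$. This space is nonzero because $\dim\mathcal W>2k$. Then $y=Qx$ lies in $\mathcal K_j$. Extend $Q$ by at most one more dimension so that $M(y-\xi)$ is in its range. Return the value $\frac12\|y-\xi\|_{\hat A}^2$ and the gradient $Q^{-1}M(y-\xi)$.

After $k$ queries, apply the first of these two extensions to the output, and complete $Q$ to an orthogonal matrix. By \eqref{eq:dist}, the output is at distance at least $\rho^k/2$ from $x^*=Q^T\xi$.

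It remains to find a function that gives these answers. Let $y_j$ be the distinct images of the queries. None equals $\xi$, by \eqref{eq:dist}. Put
$$a_j=\hat D^{1/2}(y_j-\xi)\ne0,\qquad b_j=\hat D^{-1/2}(M-\hat A)(y_j-\xi).$$
Then $\|b_j\|\le s\|a_j\|$ by \eqref{eq:M}. Choose $\eps,r>0$ so small that the closed balls of radius $r$ about the $a_j$ are disjoint and $(1+\eps)s\|a_j\|\le\|a_j\|-r$ for all $j$.

Choose a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ near $0$, vanishes on $[r,\infty)$, and satisfies $|t\chi'(t)|\le\eps$. A slowly varying function of $\log t$ has these properties. Let
$$\varphi(a)=\sum_j\chi(\|a-a_j\|)\,b_j^T(a-a_j).$$
Then $\varphi(a_j)=0$ and $\nabla\varphi(a_j)=b_j$. On the $j$th ball, $\|\nabla\varphi(a)\|\le(1+\eps)\|b_j\|\le\|a\|$, and outside the balls $\nabla\varphi=0$. Therefore
$$f(x)=\tfrac12\|Qx-\xi\|_{\hat A}^2+\varphi\big(\hat D^{1/2}(Qx-\xi)\big)$$
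is $(Q^T\hat AQ,Q^T\hat DQ)$-nearly quadratic and reproduces every answer.
\end{proof}

Let $\eps_k$ be the smallest relative error $\|x-x^*\|/\|x_0-x^*\|$ that a deterministic method with $k$ queries can guarantee over all replicas. Theorems~\ref{thm:upper} and \ref{thm:lower} give $\rho^k/2\le\eps_k\le C(A,D)(k+1)\rho^k$. This is our main result:
\begin{equation}
\lim_{k\to\infty}\eps_k^{1/k}=e^{-G_{\Lambda(A,D)}(0)}.
\label{eq:main}
\end{equation}
The vector field in the proof is linear. Hence \eqref{eq:main}, with $D=\delta I$, is also the optimal rate for solving $Ax+N(x)=0$ from evaluations of the left side, when $N$ is an arbitrary $\delta$-Lipschitz map.

\section{Two special cases}
\label{sec:cases}

Suppose first that $A$ has $m$ distinct eigenvalues $\lambda_i$ and that $D=\delta I$. Let $P(z)=\prod_i(1-z/\lambda_i)$. Then, as $\delta\to0$,
\begin{equation}
\rho^m=(1+o(1))\,\delta\prod_{i=1}^m|P'(\lambda_i)|^{1/m}.
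\label{eq:cluster}
\end{equation}
This is the nonlinear counterpart of the termination of CG in $m$ steps. To prove it, let $p_i$ be the harmonic measure at $0$ of the $i$th disk. The function $\log|P|-mG_\Lambda$ is harmonic outside the disks, including at $\infty$. Thus $m\log\rho=\sum_ip_i\log(\delta|P'(\lambda_i)|)+O(\delta)$. The same reasoning for $\log|(z-\lambda_i)/(z-\lambda_j)|$ gives $(p_i-p_j)\log\delta=O(1)$, so $p_i\to1/m$.

When $m\ge3$, no stationary method attains \eqref{eq:cluster}. Suppose that $h_{kj}=h_{k-j}$ and put $H(t)=\sum_{j\ge1}h_jt^j$. On the quadratic $\lambda x^2/2$ with $x_0=1$,
$$\sum_kx_kt^k=\frac1{(1-t)(1+\lambda H(t))}.$$
If the convergence factor is at most $r<1$ for $\lambda_1,\lambda_2,\lambda_3$, then $H$ is meromorphic on $|t|<1/r$ and omits the three values $-1/\lambda_i$. Also $H(0)=0$ and $H(1)=\infty$. By Montel's theorem, all such functions $H(t/r)$ form a normal family on the unit disk. Equicontinuity at $0$ then bounds $r$ below by a positive number depending only on $\lambda_1,\lambda_2,\lambda_3$. In contrast, $\rho\to0$ as $\delta\to0$.

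For the second case, fix $\eta\in(0,1)$, let $D=\eta A$, and suppose only that the spectrum of $A$ lies in $[1,\kappa]$. The relevant set is $K=\bigcup_{1\le\lambda\le\kappa}B(\lambda,\eta\lambda)$. Theorem~\ref{thm:upper} applies to $K$. So does the proof of Theorem~\ref{thm:lower}, if we choose the points $z_i\in K$ first and the eigenvalues of $A$ afterwards. As $\kappa\to\infty$, the asymptotic number of gradients per digit is of order
$$1/\gamma(K)=\Theta(\kappa^\alpha),\qquad\alpha=\frac{\pi}{2\pi-2\arcsin\eta},$$
with constants depending on $\eta$. The exponent moves continuously from $1/2$ to $1$.

To verify this estimate, put $\beta=\arcsin\eta$. In a circular sector of radius $r$ and opening $\pi/\alpha$, the arc has harmonic measure $(4/\pi)\arctan((t/r)^\alpha)$ at the point of the axis at distance $t$ from the apex. The set $K$ lies in $\{|\arg z|\le\beta\}$, and $G_K\ge\log(3/2)$ on $|z|=3\kappa$. This gives $G_K(-1)\ge c\kappa^{-\alpha}$, and Harnack's inequality transfers the bound to $0$. Conversely, $K$ contains the sector with apex $1$, half-angle $\beta$ and radius $(\kappa-1)\cos\beta$, and $G_K\le\log(3/\eta)$ on $B(0,2\kappa)$. This gives $G_K(0)\le C\kappa^{-\alpha}$.

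\section{Relationship between PD and CG}
\label{sec:cg}

The hard functions of Theorem~\ref{thm:lower} need not be convex, and the second special case shows that convexity can help. We now turn to convex functions.

For $A\succ0$ and $\delta>0$, let $\mathcal C(A,\delta)$ consist of the functions $f$ such that $f(x)-x^TAx/2$ is convex with a $\delta$-Lipschitz gradient. Put
$$\ell=\lambda_{\min}(A),\qquad L=\lambda_{\max}(A)+\delta,\qquad E=\mathop{\rm spec}(A)+[0,\delta].$$
These functions are $\ell$-strongly convex and $L$-smooth. The class $\mathcal C(\ell I,L-\ell)$ contains all functions with those two properties. By cocoercivity, each $f\in\mathcal C(A,\delta)$ is $(A+\frac\delta2I,\frac\delta2I)$-nearly quadratic.

The quadratics in $\mathcal C(A,\delta)$ have their eigenvalues in $E$, so CG minimizes them with asymptotic factor at most $\rho(E)$. Conversely, over replicas of $A$, every deterministic method with $k$ queries has
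\begin{equation}
\|x-x^*\|\ge\tfrac12\rho(E)^k\|x_0-x^*\|
\label{eq:quadlower}
\end{equation}
on one of these quadratics. This classical bound follows from the proof of Theorem~\ref{thm:lower} with $E$ in place of $\Lambda$. Write $z_i=\lambda_i+t_i$ with $t_i\in[0,\delta]$, take for $v_i$ an eigenvector for $\lambda_i$, set $M_i=A+t_iI$, and answer according to $f(x)=\frac12\|Qx-\xi\|_M^2$.

Comparing PD with CG therefore means comparing disks with their diameters.

\begin{lemma}
\label{lem:compare}
There are absolute constants $r_0\in(0,1/4]$ and $C_0$ such that, for every nonempty finite $S\subset[1,b]$ and every $0<r\le r_0$,
$$\gamma\big(S+B(0,r)\big)\ge\Big(1+\frac{\log(2b)}{\log(1/r)}\Big)^{-C_0}\gamma\big(S+[-r,r]\big).$$
\end{lemma}

\begin{proof}
We add the disks one dyadic scale at a time. Let $K_j$ be the union of $S+[-r,r]$ and the disks $B(\lambda,r)$ with $\lambda\in S$ and $\lambda<2^j$. Fix $j\ge0$ and put
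$$s=2^j,\qquad u=G_{K_j},\qquad v=G_{K_{j+1}},\qquad m=\max_{|z|\le3s}u(z).$$

The integral representation of $u$ shows that $u(z)\le u(-\bar z)$ when $\mathop{\rm Re}z\ge0$. Hence $m$ is attained on the left half of the circle $|z|=3s$. The function $u$ is positive and harmonic in $\{|\arg z|>\pi/6\}$. By Harnack's inequality, there is an absolute constant $C_1$ such that
\begin{equation}
u\ge m/C_1\quad\mbox{on the left half of the circle }|z|=s/2.
\label{eq:harnack}
\end{equation}

Let $B(\lambda,r)$ be a new disk, so that $s\le\lambda<2s$, and let $J$ be its real diameter. We have $u=0$ on $J$ and $u\le m$ on $|z-\lambda|=s$. By \eqref{eq:seg} and the maximum principle, $u\le mG_J/\log(s/r)$ on $B(\lambda,s)$. Thus $u\le m/\log(s/r)$ on every new disk. The difference $u-v$ is harmonic off $K_{j+1}$, including at $\infty$, and vanishes on $K_j$. Therefore
\begin{equation}
u-v\le m/\log(s/r)\quad\mbox{everywhere}.
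\label{eq:uv}
\end{equation}

Start a planar Brownian motion at $0$ and stop it on the circle $|z|=s/2$. Let $p$ be the probability that it avoids $K_j$. The new disks lie outside this circle, so \eqref{eq:uv} gives $u(0)-v(0)\le pm/\log(s/r)$.

Now reflect the stopped path in the imaginary axis after its last visit to that axis. This preserves its law. Indeed, the signs of the excursions of the real part are independent fair signs, and the stopping time does not depend on them. The reflection takes a path that avoids $K_j$ and ends on the right to one that avoids $K_j$ and ends on the left. Paths of the latter kind thus have probability at least $p/2$, and \eqref{eq:harnack} gives $u(0)\ge pm/(2C_1)$. Combining the two estimates,
$$\gamma(K_{j+1})\ge\Big(1-\frac{2C_1}{\log(2^j/r)}\Big)\gamma(K_j).$$

Choose $r_0\le1/4$ with $\log(1/r_0)\ge4C_1$. Multiply these inequalities for $0\le j\le\log_2b$. The result follows from $1-t\ge e^{-2t}$ on $[0,1/2]$ and
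$$\sum_{0\le j\le\log_2b}\frac1{\log(2^j/r)}\le\frac2{\log2}\int_0^{\log(2b)}\frac{dt}{\log(1/r)+t}.$$
\end{proof}

Suppose that $\delta\le r_0\ell$. By the lemma and \eqref{eq:quadlower}, the asymptotic iteration count of PD on $\mathcal C(A,\delta)$ is optimal within the factor $(1+\log(2L/\ell)/\log(\ell/\delta))^{C_0}$. This factor tends to $1$ as $\delta\to0$, uniformly over all spectra with the given endpoints.

\section{A hybrid for smooth, strongly convex functions}
\label{sec:hybrid}

For larger $\delta$ we place PD inside an accelerated proximal iteration, in the manner of Monteiro and Svaiter \cite{MS}. The outer iteration is governed by the potential of \cite{KV}. Let $f\in\mathcal C(A,\delta)$ and define
$$\tau=\frac{\ell+\delta}{r_0},\qquad a=\sqrt{\frac{\ell}{\ell+\tau}},\qquad K=\mathop{\rm spec}(A)+B(\tau+\delta/2,\ \delta/2).$$
Let $N$ be the least positive integer such that
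\begin{equation}
\frac{2(L+\tau)}{\delta}\cdot\frac{N+1}{\sqrt{\rho(K)^{-2N-2}-1}}\le\frac{\tau}{L+2\tau}.
\label{eq:N}
\end{equation}
\begin{align*}
&\mbox{\bf Hybrid Pseudospectral Descent}\\
&x_0:=\mbox{arbitrary};\quad y_0:=x_0;\quad\tilde\sigma_0^2:=2\|\nabla f(x_0)\|^2/\ell^2\\
&\mbox{for }k:=0,1,\ldots\\
&\qquad v:=(x_k+ay_k)/(1+a)\\
&\qquad x_{k+1}:=\mbox{output $\bar x_N$ of PD for $f+\tfrac\tau2\|\cdot-v\|^2$, with set $K$, started at $v$}\\
&\qquad g:=\nabla f(x_{k+1});\quad c:=x_{k+1}-g/\ell\\
&\qquad y_{k+1}:=(1-a)y_k+ac\\
&\qquad\Delta_k:=a\|g\|^2/\ell^2-a(1-a)\|y_k-c\|^2+2(1-a)(f(x_{k+1})-f(x_k))/\ell\\
&\qquad\tilde\sigma_{k+1}^2:=(1-a)\tilde\sigma_k^2+\Delta_k\\
&\mbox{end}
\end{align*}

We first establish the properties of the potential and then count the gradients.

\begin{theorem}
\label{thm:potential}
For every $k\ge0$,
$$\|y_k-x^*\|^2+\frac{2(f(x_k)-f(x^*))}{\ell}\le\tilde\sigma_k^2,\qquad\tilde\sigma_{k+1}^2\le(1-a)\tilde\sigma_k^2.$$
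\end{theorem}

\begin{proof}
Let $\Psi_k$ be the left side of the first inequality. Strong convexity bounds each term of $\Psi_0$ by $\|\nabla f(x_0)\|^2/\ell^2$, so $\Psi_0\le\tilde\sigma_0^2$. It also gives the enclosing ball of \cite{BLS},
$$\|c-x^*\|^2\le\|g\|^2/\ell^2-2(f(x_{k+1})-f(x^*))/\ell.$$
Substituting this into the identity
$$\|y_{k+1}-x^*\|^2=(1-a)\|y_k-x^*\|^2+a\|c-x^*\|^2-a(1-a)\|y_k-c\|^2$$
yields $\Psi_{k+1}\le(1-a)\Psi_k+\Delta_k$. The first inequality follows by induction.

It remains to show that $\Delta_k\le0$. The inner objective is nearly quadratic for the pair $(A+(\tau+\frac\delta2)I,\frac\delta2I)$, whose pseudospectrum is $K$. Let $v^*$ be its minimizer and put $\theta=\tau/(L+2\tau)$. Theorem~\ref{thm:upper} and \eqref{eq:N} give $\|x_{k+1}-v^*\|\le\theta\|v-v^*\|$. The inner gradient is $(L+\tau)$-Lipschitz, so
$$\|g+\tau(x_{k+1}-v)\|\le(L+\tau)\theta\|v-v^*\|=\tau(1-\theta)\|v-v^*\|\le\tau\|x_{k+1}-v\|.$$
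Squaring gives $g^T(v-x_{k+1})\ge\|g\|^2/(2\tau)$. We also have
\begin{align*}
\|y_k-c\|^2&\ge\|g\|^2/\ell^2+2g^T(y_k-x_{k+1})/\ell,\\
f(x_{k+1})-f(x_k)&\le-g^T(x_k-x_{k+1}).
\end{align*}
Since $x_k+ay_k=(1+a)v$, these inequalities imply
$$\Delta_k\le\frac{a^2\|g\|^2}{\ell^2}-\frac{2(1-a^2)}{\ell}\,g^T(v-x_{k+1})\le\frac{\|g\|^2}{\ell}\Big(\frac{a^2}\ell-\frac{1-a^2}\tau\Big)=0.$$
\end{proof}

\begin{theorem}
\label{thm:convex}
Let $q=\log(2L/\min\{\ell,\delta\})$ and $0<\eps<1/2$. For every $f\in\mathcal C(A,\delta)$, the hybrid reaches $\|y_k-x^*\|\le\eps\|x_0-x^*\|$ within
$$Cq^{C}\,\frac{\log(1/\eps)}{\gamma(E)}$$
gradient evaluations, where $C$ is an absolute constant. Over replicas of $A$, every deterministic method needs at least $\log(1/(2\eps))/\gamma(E)$ queries for this accuracy, even on quadratics.
\end{theorem}

\begin{proof}
The lower bound is \eqref{eq:quadlower}. For the upper bound, note that $\tilde\sigma_0^2\le2(L/\ell)^2\|x_0-x^*\|^2$. By Theorem~\ref{thm:potential}, $O(qa^{-1}\log(1/\eps))$ outer iterations suffice. Each uses $N+1$ gradients.

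We have $\ell\le\tau\le L/r_0$. The set $K$ lies in the disk with diameter $[\tau,L+\tau]$ and contains a disk of radius $\delta/2$. Hence
$$\log(1+2\ell/L)\le\gamma(K)\le\log(2(L+\tau)/\delta)=O(q).$$
Since $e^{2t}-1\ge t^2e^t$ for $t\ge0$, the second factor in \eqref{eq:N} is at most $e^{-(N+1)\gamma(K)/2}/\gamma(K)$. It follows that $N+1=O(q/\gamma(K))$.

Apply Lemma~\ref{lem:compare} to $K/\tau$, with $b=1+L/\tau$ and $r=\delta/(2\tau)\le r_0$. It gives
$$G_E(-\tau)=\gamma(E+\tau)=O(q^{C_0})\,\gamma(K).$$

Finally, let $J=[\ell,\ell+\delta]\subset E$. Because $E\subset(0,\infty)$, the integral representation gives $G_E\le G_E(-\tau)$ on $B(0,\tau)$. By \eqref{eq:seg}, $G_J\ge1$ on $|z|=\tau$. The maximum principle therefore gives $G_E\le G_E(-\tau)G_J$ on $B(0,\tau)$. Since $G_J(0)=2\mathop{\rm arcsinh}\sqrt{\ell/\delta}$,
$$\gamma(E)\le\min\{1,2\sqrt{\ell/\delta}\}\,G_E(-\tau)=O(a)\,G_E(-\tau).$$
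Thus $1/(a\gamma(K))=O(q^{C_0}/\gamma(E))$, and the total count is $O(q^{C_0+2}\log(1/\eps)/\gamma(E))$.
\end{proof}

For $A=\ell I$ this recovers the complexity of accelerated gradient up to logarithms. For every other $A$, it shows that whatever CG gains from the gaps in $E$ is available, up to the same logarithms, on all of $\mathcal C(A,\delta)$.

\section{Removing prior knowledge}
\label{sec:free}

PD needs the set $K$, whereas CG needs no spectral information. We now show that this information does not affect the asymptotic rate. The construction is an enumeration and is meant only as a complexity result.

\begin{theorem}
There is a deterministic gradient method, with no input other than $x_0$, whose current point $x^{(k)}$ after $k$ evaluations satisfies
$$\limsup_{k\to\infty}\|x^{(k)}-x^*\|^{1/k}\le\rho(\Lambda(A,D))$$
for every pair $(A,D)$ and every $(A,D)$-nearly quadratic $f$.
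\end{theorem}

\begin{proof}
A {\em trial} consists of a rational array $(h_{ij})_{0\le j<i\le N}$ and a rational $\theta\in(0,1)$. To run it from a point $x_0$, compute $x_i=x_0-\sum_{j<i}h_{ij}\nabla f(x_j)$ for $i\le N$. It costs $N+1$ evaluations, and it {\em succeeds} if $\|\nabla f(x_N)\|\le\theta^{N+1}\|\nabla f(x_0)\|$.

Enumerate all trials. After $k$ evaluations, call a trial eligible if it has never failed and its cost plus the costs of all its predecessors in the enumeration is at most $\sqrt k$. The method repeatedly runs, from its current point, an eligible trial with the smallest $\theta$. It moves to $x_N$ only on success. If no trial is eligible, it spends one evaluation at the current point.

Fix a rational $\theta$ with $\rho(\Lambda(A,D))<\theta<1$. We claim that some trial with this $\theta$ never fails. By \eqref{eq:nq}, $\|\nabla f(x)\|$ and $\|x-x^*\|$ agree up to constants depending on $A,D$. Also, each gradient can be written as $M_j(x_j-x^*)$, with $M_j$ in the compact set $\{A+D^{1/2}ZD^{1/2}:\|Z\|\le1\}$. Hence $x_N-x^*=\Pi(x_0-x^*)$, where $\Pi$ is a polynomial in the array and the $M_j$.

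Take the array of PD for $K=\Lambda(A,D)$, with its last row changed to produce $\bar x_N$. By the last statement of Theorem~\ref{thm:upper}, $\|\Pi\|=o(\theta^N)$ uniformly in the $M_j$. For large $N$, the success test therefore holds with a factor of two to spare. By uniform continuity, it still holds for a nearby rational array. This proves the claim.

Once that trial is eligible, every trial selected has parameter at most $\theta$. Among the first $k$ evaluations, failed trials use at most $\sqrt k$ in total, and an unfinished trial uses at most $\sqrt k$. Hence $\|\nabla f(x^{(k)})\|\le\theta^{k-2\sqrt k-O(1)}\|\nabla f(x^{(0)})\|$. Letting $\theta$ decrease to $\rho(\Lambda(A,D))$ completes the proof.
\end{proof}

\section{Conclusions}

The optimal rate for minimizing a nearly quadratic function is given by the Green's function of a pseudospectrum, and a fixed-step method attains it. Combined with the potential of \cite{KV}, this method carries the spectral complexity of CG, up to logarithms, to a quadratic plus any smooth convex function. The following questions remain open.
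\begin{itemize}
\item Formula \eqref{eq:main} is exact for the class \eqref{eq:nq}. For the convex class $\mathcal C(A,\delta)$ we have determined the complexity only up to logarithmic factors. For $A=\ell I$, the exact factor $1-\sqrt{\ell/L}$ lies strictly between those of the interval and the disk.
\item PD stores all past gradients, and the method of Section~\ref{sec:free} has no useful bound on its transient. We do not know whether a short recurrence that learns the spectrum, such as the hybrid of \cite{KV}, can attain \eqref{eq:main}.
\item Our lower bounds are for deterministic methods. We do not know whether randomization can improve \eqref{eq:main}.
\end{itemize}

\end{document}
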